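# Global Exponential Observer Design for Single-Range-Aided Inertial Navigation with an Unsynchronized Clock under a Sharp Excitation Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the position, velocity and attitude of a rigid body from an inertial measurement unit (IMU), a magnetometer and one pseudo-range. The pseudo-range is the distance to a fixed anchor plus an unknown clock offset with unknown constant drift. For a synchronized clock, Sifour, Berkane and Tayebi obtained almost global asymptotic stability when an augmented linear system is uniformly observable. We add a nonlinear clock correction and a sign-indefinite Riccati weight, so that this system no longer has to be observable. For bounded speed, acceleration and angular velocity, and sufficiently small gains, the observer converges exponentially from every initial guess and tolerates small sensor errors. The path must persistently leave every plane, and every hyperboloid sheet, cone or paraboloid of revolution with focus at the anchor. If the vehicle stays away from the anchor, this condition is also necessary for any global observer with a linear noise gain to exist. A sufficiently small constant gyroscope bias can be recovered under the same condition.

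## 1. Introduction

### 1.1 Motivation and prior work

One Ultra-Wideband (UWB) anchor is the least infrastructure with which ranging can correct an inertial navigation system. If the anchor only broadcasts, it can serve any number of vehicles. Each vehicle then measures a pseudo-range, because its clock differs from that of the anchor in both offset and rate.

Globally convergent single-range observers usually append quadratic functions of the state, so that the squared range becomes the output of a linear time-varying (LTV) system. Batista et al. (2011) and Hamel and Samson (2017) did this for vehicles with velocity measurements. In that setting, constant range biases were treated by Batista et al. (2014) and by Hamel and Samson (2017). Theodosis et al. (2021) developed the augmentation for a class of linear systems with quadratic output.

The closest work is that of Sifour et al. (2025), who use an IMU, a magnetometer and one unbiased range. Their Theorem 1 states that a Riccati observer followed by a complementary filter is almost globally asymptotically stable if a 13-dimensional LTV system is uniformly observable. They leave clock offset estimation for future work. Berkane (2026b) has since obtained an exact excitation condition for the augmented LTV systems of integrator chains with range measurements. That result concerns the linear system, and does not decide when a nonlinear observer exists. Berkane (2026a) lists IMU bias estimation as an open problem for a related class of almost globally convergent observers.

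The static pseudo-range problem suggests that linear augmentation loses information. Bancroft (1985) solved that problem using the Lorentz quadratic form. Boutin and Kemper (2023, 2026) showed that non-coplanar satellites give two solutions exactly when they lie on one sheet of a hyperboloid of revolution with a focus at the receiver. On a spheroid with that focus, the squared equations have two solutions but the original equations have only one. Our excitation condition is a dynamic counterpart of their criterion.

### 1.2 Contributions and organization

For motions with bounded speed, acceleration and angular velocity, we prove the following.

1. Under the geometric condition (PE) of Section 3, a low-gain observer recovers position, velocity, attitude, clock offset and clock drift globally and exponentially. Small sensor errors cause proportionally small estimation errors (Theorem 1). This includes motions for which the augmented LTV system is unobservable. With exact measurements, the gains can be tuned online (Corollary 2).
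2. A sufficiently small constant gyroscope bias can also be recovered when the other measurements are exact. No rotational excitation is needed (Theorem 3).
3. If the range is bounded away from zero, (PE) is necessary for the existence of any robust observer in the sense of Definition 1 (Theorem 7).
4. For a synchronized clock, the hypothesis of Sifour et al. gives global exponential convergence. For bounded positions it is equivalent to the part of (PE) that excludes planes (Proposition 8).

The last item identifies the earlier setting as a special case and relies largely on known techniques. The main new step is to pair the unsquared pseudo-range residual with a Lorentz-signature weight, and to prove that the resulting Gramian is positive under (PE). Indefinite Riccati equations are classical in robust filtering and in observers for Lipschitz systems (Hassibi et al., 1999; Rajamani, 1998).

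Sections 2 and 3 give the notation and the problem. Section 4 presents the observer, Section 5 the observability analysis, and Section 6 three examples. The longer proofs are in the Appendix.

## 2. Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $|\cdot|_F$ for the Frobenius norm. The matrix $[x]_\times$ satisfies $[x]_\times y=x\times y$, and $\operatorname{col}$ stacks vectors. Symmetric matrices are ordered by $\succeq$ and $\succ$. A continuous function $\Lambda(r,t)$ is of class $\mathcal{KL}$ if it vanishes at $r=0$, increases in $r$, and decreases to zero in $t$. Signals are measurable, and differential relations hold almost everywhere.

A pair $(\mathcal A,\mathcal C)$ is *uniformly observable* if there are $\delta',\mu'>0$ such that every solution of $\dot\zeta=\mathcal A\zeta$ satisfies $\int_t^{t+\delta'}|\mathcal C\zeta|^2ds\ge\mu'|\zeta(t)|^2$ for all $t\ge0$.

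## 3. Problem Formulation

Place the origin of the inertial frame at the anchor. Let $p,v,g$ be the position, velocity and gravity in that frame, and let $R\in\mathrm{SO}(3)$ be the attitude. Let $c$ be the clock offset in units of length, and $f$ its drift. A *motion* is a solution of

$$
\dot p=v,\qquad \dot v=g+Ra,\qquad \dot R=R[\omega]_\times,\qquad \dot c=f,\qquad \dot f=0, \tag{1}
$$

where $a$ and $\omega$ are the body-frame apparent acceleration and angular velocity. With $d=|p|$, the measurements are

$$
\omega_y=\omega+\eta_\omega,\quad a_y=a+\eta_a,\quad m_y=R^\top m+\eta_m,\quad \rho=d+c+\eta_\rho . \tag{2}
$$

The vector $\eta$ collects the four sensor errors.

**Assumption 1.** The vectors $g$ and $m$ are known, constant and non-collinear. For some $B>0$, we have $|\omega|,|a|,|v|\le B$ on $[0,\infty)$.

**Condition (PE).** There are $\delta,\mu>0$ such that, for all $t\ge0$, all unit vectors $n$, all $\kappa\in[-1,1]$ and all $h\in\mathbb R$,

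$$
\frac1\delta\int_t^{t+\delta}\big(n^\top p(s)-\kappa|p(s)|-h\big)^2ds\ \ge\ \mu .
$$

We write (PE$_0$) for the same condition with $\kappa=0$ only.

The surface $n^\top p-\kappa|p|=h$ is a plane if $\kappa=0$. If $0<|\kappa|<1$, it is one sheet of a hyperboloid of revolution with a focus at the anchor, or a cone when $h=0$. If $|\kappa|=1$, it is a paraboloid, possibly degenerate. Spheroids, which correspond to $|\kappa|>1$, and spheres are allowed by (PE).

Put $p^{\mathcal B}=R^\top p$, $v^{\mathcal B}=R^\top v$ and $g^{\mathcal B}=R^\top g$. The objective is to estimate $R$ and

$$
z=\operatorname{col}(p^{\mathcal B},v^{\mathcal B},g^{\mathcal B},c,f)\in\mathbb R^{11}.
$$

A tilde denotes a true value minus its estimate. The total error is $\mathcal E=|R-\hat R|_F+|\tilde z|$.

## 4. Main Results

Squaring the pseudo-range gives a linear output, but discards the sign of $\rho-c$. We first build the linear model and then restore the lost information through a second innovation term.

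### 4.1 Augmented Body-Frame Model

Define $\xi=\Xi(z)\in\mathbb R^4$ by

$$
\begin{aligned}
\xi_1&=\tfrac12(|p^{\mathcal B}|^2-c^2),& \xi_2&=p^{\mathcal B\top}v^{\mathcal B}-cf,\\
\xi_3&=|v^{\mathcal B}|^2+p^{\mathcal B\top}g^{\mathcal B}-f^2,& \xi_4&=3v^{\mathcal B\top}g^{\mathcal B}.
\end{aligned}
$$

Differentiation along (1) gives

$$
\begin{aligned}
&\dot\xi_1=\xi_2,\quad \dot\xi_2=\xi_3+a^\top p^{\mathcal B},\quad \dot\xi_3=\xi_4+2a^\top v^{\mathcal B},\quad \dot\xi_4=3a^\top g^{\mathcal B}+3|g|^2,\\
&\dot p^{\mathcal B}=-[\omega]_\times p^{\mathcal B}+v^{\mathcal B},\quad \dot v^{\mathcal B}=-[\omega]_\times v^{\mathcal B}+g^{\mathcal B}+a,\\
&\dot g^{\mathcal B}=-[\omega]_\times g^{\mathcal B},\quad \dot c=f,\quad \dot f=0 .
\end{aligned}\tag{3}
$$

With $x=\operatorname{col}(\xi,z)\in\mathbb R^{15}$, we write (3) as $\dot x=\mathcal A(\omega,a)x+u(a)$, where $u(a)$ contains the terms $3|g|^2$ and $a$. Setting $\mathcal C(\rho)x=\xi_1+\rho c$, we obtain

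$$
\tfrac12\rho^2=\mathcal C(\rho)x+w_\rho,\qquad w_\rho=d\,\eta_\rho+\tfrac12\eta_\rho^2 . \tag{4}
$$

Deleting $c$ and $f$ gives the pair $(\mathcal A,\mathcal C)$ of Sifour et al. (2025).

From now on, $\mathcal A,u,\mathcal C$ are evaluated at the measured signals, and $\mathcal A_0,\mathcal C_0$ at the exact ones. The components of a vector $\zeta\in\mathbb R^{15}$ are denoted by $\zeta_\xi,\zeta_p,\zeta_v,\zeta_g,\zeta_c,\zeta_f$. We define $L$, $e_c$ and the symmetric matrix $J$ by

$$
L\zeta=\operatorname{col}(\zeta_p,\zeta_v,\zeta_g,\zeta_c,\zeta_f),\qquad e_c^\top\zeta=\zeta_c,\qquad \zeta^\top J\zeta=\zeta_c^2-|\zeta_p|^2 .
$$

### 4.2 Proposed Observer Architecture

With gains $\varepsilon$ and $\lambda$, the first stage is

$$
\dot{\hat x}=\mathcal A\hat x+u+M^{-1}\Big[\mathcal C^\top\big(\tfrac12\rho^2-\mathcal C\hat x\big)+\varepsilon e_c\big(\rho-\hat c-|\hat p^{\mathcal B}|\big)\Big], \tag{5}
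$$

$$
\dot M=-\lambda M-\mathcal A^\top M-M\mathcal A+\mathcal C^\top\mathcal C+\varepsilon J,\qquad M(t_0)=\lambda^{-6}I . \tag{6}
$$

Thus $M^{-1}$ solves a Riccati equation with the indefinite weight $\mathcal C^\top\mathcal C+\varepsilon J$. For $\varepsilon=0$, this is the forgetting-factor observer of Hammouri and de Leon Morales (1990).

The second stage filters the attitude in $\mathbb R^{3\times3}$, an idea used by Batista et al. (2012) and Grip et al. (2012):

$$
\dot{\bar R}=\bar R[\omega_y]_\times+k_R(N-\bar R),\qquad
N^\top=[\,m_y,\ \hat g^{\mathcal B},\ m_y\times\hat g^{\mathcal B}\,]\,[\,m,\ g,\ m\times g\,]^{-1}. \tag{7}
$$

The estimate $\hat R$ is a rotation nearest to $\bar R$ in the Frobenius norm. It may jump during the transient, so the topological obstruction of Bhat and Bernstein (2000) does not apply.

The observer starts at a time $t_0\ge0$ from any guess $(\hat R_0,\hat z_0)\in\mathrm{SO}(3)\times\mathbb R^{11}$. We subtract the guessed clock $\hat c_0+\hat f_0(t-t_0)$ from $\rho$ and restore it in the reported estimates. This preserves the form of (1)–(2) and leaves $\tilde z$ unchanged, so we may assume $\hat c_0=\hat f_0=0$. We then set $\hat x(t_0)=\operatorname{col}(\Xi(\hat z_0),\hat z_0)$ and $\bar R(t_0)=\hat R_0$.

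Define

$$
D=\max\{2B\delta,\ B^2\delta^2/\sqrt\mu\},\qquad \nu=\frac{\varepsilon\mu}{4D^2}.
$$

**Theorem 1.** *There is an absolute constant $k_0\in(0,1]$ with the following property. Suppose that Assumption 1 and (PE) hold, and that*

$$
0<\varepsilon\le\min\{1,\mu/4\},\qquad 0<\lambda\le k_0\min\Big\{1,\ \nu,\ \frac{\nu}{\delta D^2}\Big\},\qquad k_R\ge\lambda . \tag{8}
$$

*Then there are $\eta_0\in(0,1]$ and $C>0$, depending only on $B,\delta,\mu,g,m$ and the gains, such that the following hold for every $t_0$, every initial guess and every sensor error with $|\eta(t)|\le\eta_0$.*

*i) The observer (5)–(7) is defined for all $t\ge t_0$, with $M\succ0$ and $M\succeq L^\top L$.*

*ii) If $\eta=0$, then $V=\tilde x^\top M\tilde x$ satisfies $|\tilde z(t)|^2\le V(t)\le e^{-\lambda(t-t_0)}V(t_0)$.*

*iii) In general,*

$$
\mathcal E(t)\le C\big(\mathcal E(t_0)+\mathcal E(t_0)^2\big)e^{-\lambda(t-t_0)/4}+C\sup_{[t_0,t]}|\eta| .
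$$

Throughout, $C$ denotes a constant with the dependence stated in the theorem, and its value may change from line to line.

*Proof.* We use two results from Section 5. Lemma 4 gives $d\le D$. Lemma 6 gives the matrix inequalities in i), and also $w^\top Mw\le C|w|^2$ whenever $w_c=w_f=0$. The right side of (5) is globally Lipschitz in $\hat x$ on bounded time intervals, and (6)–(7) are linear. This proves i).

The true state satisfies $\dot x=\mathcal Ax+u+w$, where $w=(\mathcal A_0-\mathcal A)x+u(a)-u(a_y)$. By (3), $w$ has zero clock components and depends on $x$ only through the bounded vectors $p^{\mathcal B},v^{\mathcal B},g^{\mathcal B}$. Hence

$$
w^\top Mw+w_\rho^2\le C|\eta|^2 .
$$

Let $r=\rho-\hat c-|\hat p^{\mathcal B}|=\tilde c+|p^{\mathcal B}|-|\hat p^{\mathcal B}|+\eta_\rho$. Since the norm is 1-Lipschitz,

$$
2\tilde c\,r\ \ge\ 2\tilde c^2-2|\tilde c||\tilde p^{\mathcal B}|-2|\tilde c||\eta_\rho|\ \ge\ \tilde x^\top J\tilde x-2|\tilde c||\eta_\rho| . \tag{9}
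$$

Equations (4)–(6) and inequality (9) give

$$
\begin{aligned}
\dot V&=-\lambda V-(\mathcal C\tilde x)^2-2w_\rho\,\mathcal C\tilde x+\varepsilon\big(\tilde x^\top J\tilde x-2\tilde c\,r\big)+2\tilde x^\top Mw\\
&\le-\lambda V+w_\rho^2+2\varepsilon|\tilde c||\eta_\rho|+2\sqrt V\sqrt{w^\top Mw}.
\end{aligned}\tag{10}
$$

For $\eta=0$ this proves ii). In general, $|\tilde c|\le\sqrt V$, so $\dot V\le-\frac\lambda2V+C|\eta|^2$. Consequently there is a constant $C_1>0$ such that

$$
|\tilde z(t)|\le\sqrt{V(t)}\le e^{-\lambda(t-s)/4}\sqrt{V(s)}+C_1\sup_{[s,t]}|\eta|,\qquad t_0\le s\le t . \tag{11}
$$

Because $\hat c_0=\hat f_0=0$, we have $|z(t_0)|\le C+|\tilde z(t_0)|$. The map $\Xi$ is quadratic, so $\sqrt{V(t_0)}\le C(|\tilde z(t_0)|+|\tilde z(t_0)|^2)$.

Finally, $N=R$ when $m_y$ and $\hat g^{\mathcal B}$ are exact. Since $|\eta|\le1$, it follows that $|R-N|_F\le C(|\tilde z|+|\eta|)$. The skew symmetry of $[\omega_y]_\times$ then gives

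$$
\tfrac{d}{dt}|R-\bar R|_F\le-k_R|R-\bar R|_F+C(|\tilde z|+|\eta|),\qquad |R-\hat R|_F\le2|R-\bar R|_F , \tag{12}
$$

where the second inequality follows from the choice of $\hat R$. Integrating (12) with (11) and $k_R\ge\lambda$ proves iii). ∎

A drifting clock is unbounded, so $\xi$ and some entries of $M$ may be unbounded too. None of the constants above depends on $c$ or $f$.

The matrix $M$ is computed from the measurements. This allows the gains to be chosen without knowing $B$, $\delta$, $\mu$ or $k_0$.

**Corollary 2.** *Suppose that Assumption 1 and (PE) hold and that $\eta=0$. Run the observer with $\varepsilon=2^{-j}$, $\lambda=4^{-j}$ and $k_R=1$, starting with $j=1$. Whenever $M-\frac12L^\top L$ ceases to be positive definite, increase $j$ by one and restart from the current estimate. Then there are finitely many restarts, and $\mathcal E$ tends to zero exponentially from every initial guess.*

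*Proof.* Up to and including a restart time, $M\succeq\frac12L^\top L$. This implies $M\succ0$ by the observation after (14), so the estimate stays finite. For all large $j$, (8) holds. Theorem 1 then gives $M-\frac12L^\top L\succeq\frac12M\succ0$, and no further restart occurs.

During the last run, whichever $j$ it uses, $|\tilde z|^2\le2V$. Moreover $\dot V\le-\lambda V$, because (10) requires only $M\succ0$. Now apply (12). ∎

### 4.3 Gyroscope Bias Estimation

Suppose that $\omega_y=\omega+b$, with $b$ constant. Fix $T,K,\bar b>0$, and set $t_j=t_0+jT$ and $\hat b_0=0$. On $[t_j,t_{j+1})$, supply $\omega_y-\hat b_j$ to the observer in place of $\omega_y$, without restarting it. On the same interval, integrate

$$
\dot Q=Q[\omega_y-\hat b_j]_\times,\qquad Q(t_j)=I .
$$

For a vector signal $y$, define

$$
H_y(t)=\int_{t_j}^tQ[y]_\times ds,\qquad Y_y(t)=y(t_j)-Q(t)y(t).
$$

Let $\beta_j\in\mathbb R^3$ be the least-norm minimizer of the linear least-squares cost

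$$
\big|H_{\hat g^{\mathcal B}}(t_{j+1})\beta-Y_{\hat g^{\mathcal B}}(t_{j+1})\big|^2+K\int_{t_j}^{t_{j+1}}\big|H_{m_y}\beta-Y_{m_y}\big|^2dt . \tag{13}
$$

Then $\hat b_{j+1}$ is the projection of $\hat b_j+\beta_j$ onto the closed ball of radius $\bar b$ about the origin.

**Theorem 3.** *Under Assumption 1, (PE) and (8), there are $T,K,\bar b>0$, depending only on $B,\delta,\mu,g,m$ and the gains, with the following property. If $|b|\le\bar b$ and the other sensor errors vanish, then $\mathcal E(t)$ and $|b-\hat b_j|$ tend to zero exponentially from every initial guess.*

The proof is in Appendix A.3. Example 3 shows that some bound on $b$ is unavoidable under (PE) alone.

## 5. Observability Analysis

This section shows that (PE) keeps $M$ positive, and then that no weaker condition permits robust estimation.

For any solution of $\dot\zeta=\mathcal A\zeta$, integrating (6) gives

$$
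\zeta(t)^\top M(t)\zeta(t)=\lambda^{-6}e^{-\lambda(t-t_0)}|\zeta(t_0)|^2+\int_{t_0}^te^{-\lambda(t-s)}\big[(\mathcal C\zeta)^2+\varepsilon\,\zeta^\top J\zeta\big]ds . \tag{14}
$$

If $L\zeta(t)=0$, then $L\zeta\equiv0$, so (14) is positive unless $\zeta=0$. Therefore $M\succeq\sigma L^\top L$ with any $\sigma>0$ implies $M\succ0$.

The solutions of the exact system $\dot\zeta=\mathcal A_0\zeta$ have a simple form. Put $q=R\zeta_p$ and $\gamma=\zeta_c$. Then $\dot q=R\zeta_v$, the vector $\ddot q=R\zeta_g$ is constant, and $\gamma$ is affine in time. Define

$$
\chi=\operatorname{col}\big(p^\top q,\ \ v^\top q+p^\top\dot q,\ \ g^\top q+2v^\top\dot q+p^\top\ddot q,\ \ 3g^\top\dot q+3v^\top\ddot q\big). \tag{15}
$$

Since $Ra=\dot v-g$, the equations for $\zeta_\xi$ say exactly that $\zeta_\xi-\chi$ is the state of a chain of four integrators driven by the constant $-6g^\top\ddot q$. As $c\gamma$ has degree at most two, we obtain

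$$
\mathcal C_0\zeta=p^\top q+d\,\gamma+\psi, \tag{16}
$$

where $\psi$ is a polynomial in time of degree at most four.

**Lemma 4.** *Under Assumption 1 and (PE), $d(t)\le D$ for all $t\ge0$, and $\mu\le D^2$.*

*Proof.* Suppose $d(t)>2B\delta$, and put $n=p(t)/d(t)$. For $s\in[t,t+\delta]$, we have $d(s)\ge n^\top p(s)\ge d(t)/2$ and $d(s)^2-(n^\top p(s))^2\le B^2\delta^2$. Hence

$$
0\le d(s)-n^\top p(s)\le B^2\delta^2/d(t).
$$

Condition (PE) with $\kappa=1$ and $h=0$ gives $d(t)\le B^2\delta^2/\sqrt\mu$. Taking $\kappa=h=0$ then gives $\mu\le D^2$. ∎

The next lemma takes the place of uniform observability.

**Lemma 5.** *If the absolute constant $k_0$ is small enough, the following holds under Assumption 1, (PE) and (8). For $t\ge t_0$, every solution of $\dot\zeta=\mathcal A_0\zeta$ satisfies*

$$
\lambda^{-6}e^{-\lambda(t-t_0)}|L\zeta(t_0)|^2+\int_{t_0}^te^{-\lambda(t-s)}\big[(\mathcal C_0\zeta)^2+2\varepsilon\,\zeta^\top J\zeta\big]ds\ \ge\ 4|L\zeta(t)|^2 . \tag{17}
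$$

*If $\lambda(t-t_0)\ge1$, the first term may be omitted.*

**Lemma 6.** *Under the same hypotheses, there are $\eta_0\in(0,1]$ and $C$, with the dependence stated in Theorem 1, such that $\sup|\eta|\le\eta_0$ implies $M(t)\succ0$ and $M(t)\succeq L^\top L$ for all $t\ge t_0$. Moreover, $w^\top M(t)w\le C|w|^2$ whenever $w_c=w_f=0$.*

These lemmas are proved in Appendices A.1 and A.2. For the converse we allow any estimator that maps a starting time, an initial guess and the subsequent measurements causally to an estimate.

**Definition 1 (Robust observer).** An estimator is a *robust observer along a motion* if there are $\Lambda\in\mathcal{KL}$ and $\Gamma,\eta_0>0$ such that the following hold for all $t\ge t_0\ge0$, all initial guesses, and all errors with $\sup_{[t_0,t]}|\eta|\le\eta_0$.

- (O1) If the measurements on $[t_0,t]$ are the exact outputs of some motion whose state at $t_0$ is the initial guess, then the estimate at time $t$ is the state of that motion.
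- (O2) $\mathcal E(t)\le\Lambda(\mathcal E(t_0),t-t_0)+\Gamma\sup_{[t_0,t]}|\eta|$.

Property (O1) says that a guess which explains the data exactly is not corrected. The definition requires neither finite dimension nor an exponential rate.

**Theorem 7.** *Suppose that Assumption 1 holds and that $\inf_{t\ge0}d(t)>0$. A robust observer exists along the motion if and only if (PE) holds. In that case, (5)–(7) with the gains (8) is one.*

The proof is in Appendix A.4. Its necessity part uses only a constant change of the clock offset. Thus an unknown drift requires no more excitation than an unknown offset.

We end with the setting of Sifour et al. (2025). There $c=f=0$ is known, and we delete these two coordinates and the term containing $e_c$.

**Proposition 8.** *Suppose that the clock is synchronized.*

*i) Let Assumption 1 hold, except possibly for the bound on $v$. Suppose that $\eta=0$ and that $(\mathcal A_0,\mathcal C_0)$ is uniformly observable. With $\varepsilon=0$ and any $\lambda,k_R>0$, the errors $\tilde x$ and $R-\hat R$ tend to zero exponentially from every initial guess.*

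*ii) Let Assumption 1 hold and let $p$ be bounded. Then $(\mathcal A_0,\mathcal C_0)$ is uniformly observable if and only if (PE$_0$) holds. Theorems 1, 3 and 7 hold with (PE$_0$) in place of (PE), where $D$ is now any bound on $d$ and the constants may depend on it.*

The proof is in Appendix A.5. The equivalence in ii) is a derivative-free criterion of the same kind as that of Berkane (2026b). Theorem 7 adds that, for bounded motions away from the anchor, the hypothesis of Sifour et al. is needed by every robust observer.

## 6. Examples

The following examples are analytic. We report no numerical simulations.

**Example 1 (Convergence without linear observability).** Let the path lie on the spheroid $d=r+n_0^\top p$, where $r>0$ and $|n_0|<1$. Take

$$
q=-n_0,\qquad \gamma=1,\qquad \zeta_\xi=\chi-\operatorname{col}(r+c,f,0,0).
$$

By (15), this defines a solution of $\dot\zeta=\mathcal A_0\zeta$ with $\mathcal C_0\zeta\equiv0$ and $\zeta_c\equiv1$. No linear output injection can remove this error.

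On the other hand, $n^\top p-\kappa d=(n-\kappa n_0)^\top p-\kappa r$, and $|n-\kappa n_0|\ge1-|n_0|$. So (PE$_0$) implies (PE) on such a surface, and Theorem 1 applies under Assumption 1.

For instance, a vehicle on a taut tether attached to the anchor may follow

$$
p(t)=r(\cos t\cos2t,\ \cos t\sin2t,\ \sin t)^\top .
$$

The smallest eigenvalue of the covariance of $p$ over one period is $(3-\sqrt5)r^2/8$. Thus (PE) holds with this value of $\mu$ and $\delta=2\pi$. The pseudo-range is an affine function of time, yet the observer recovers the full state without knowing $r$.

**Example 2 (The cost of an unknown clock).** A smooth periodic non-planar path on a hyperboloid sheet with a focus at the anchor satisfies (PE$_0$) but not (PE). It admits a robust observer when the clock is synchronized, and none when the offset is unknown.

**Example 3 (Large gyroscope biases).** Choose inertial axes in which $m$ is parallel to $e_3=(0,0,1)^\top$ and $g=(g_\perp,0,g_3)^\top$, with $g_\perp>0$. For $\Omega>0$, put $r=g_\perp/\Omega^2$ and

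$$
p^\pm(t)=r(-\cos\Omega t,\ \pm\sin\Omega t,\ \sin2\Omega t)^\top .
$$

Let $R^+=I$ and $b^+=0$. Let $R^-=\exp((\Omega t+\pi)[e_3]_\times)$ and $b^-=-\Omega e_3$. Give both motions the same clock.

As a complex number, the first two components of $\ddot p^\pm-g$ equal $g_\perp(e^{\mp i\Omega t}-1)$. Hence $\ddot p^--g=R^-(\ddot p^+-g)$, and the two motions give identical readings on all four sensors.

Their common range contains only frequencies that are multiples of $4\Omega$, so it is orthogonal to the components of $p^\pm$ over a period. Both motions therefore satisfy (PE), with $\delta=2\pi/\Omega$ and $\mu=r^2/2$. Thus (PE) alone does not determine an arbitrary bias.

## 7. Conclusion

We have given a globally exponentially convergent observer for inertial navigation with a magnetometer and one pseudo-range with unknown clock offset and drift. For motions that satisfy Assumption 1 and stay away from the anchor, it succeeds with small gains whenever any robust observer exists. Its indefinite weight lets it handle motions that linear augmentation cannot.

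The gain bounds are conservative, and the admissible gyroscope bias is not computed explicitly. A small accelerometer bias is tolerated by Theorem 1 but is not estimated. Estimating it, and treating sampled pseudo-ranges, are left for future work.

## Appendix

### A.1 Proof of Lemma 5

We use (16) and write $\theta=\operatorname{col}(q,\gamma)$. By Lemma 4 and (8), $\nu\le\varepsilon\le\mu/4\le D^2/4$.

*Step 1: constant coefficients.* This step is a quantitative instance of Finsler's lemma. Let $\theta$ and $\psi$ be constant, and let $S$ be the root mean square of $p^\top q+d\gamma+\psi$ over an interval of length $\delta$. We claim that

$$
S^2+2\varepsilon(\gamma^2-|q|^2)\ge\nu|\theta|^2 . \tag{18}
$$

Put $r=\max\{|\gamma|-|q|,0\}$. Clipping $\gamma$ to $[-|q|,|q|]$ changes $p^\top q+d\gamma+\psi$ by at most $Dr$. Condition (PE) and the triangle inequality therefore give

$$
\sqrt\mu\,|q|\le S+Dr .
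$$

If $r=0$, the left side of (18) is at least $(\mu-2\varepsilon)|q|^2\ge\frac\mu4|\theta|^2\ge\nu|\theta|^2$.

If $r>0$, then $\gamma^2-|q|^2\ge r^2$, so the left side is at least $2\varepsilon(S^2/D^2+r^2)$. Also,

$$
|\theta|^2\le3|q|^2+2r^2\le\frac{8D^2}{\mu}\Big(\frac{S^2}{D^2}+r^2\Big).
$$

This proves (18).

*Step 2: rescaling.* Return to the polynomials $\theta$ and $\psi$ of (16). Regard all signals as functions of $\tau=\lambda(t-s)\in[0,\ell]$, where $\ell=\lambda(t-t_0)$, and let primes denote $\tau$-derivatives. Then

$$
|L\zeta|^2=|\theta|^2+\lambda^2|\theta'|^2+\lambda^4|\theta''|^2 .
$$

For a polynomial $\varphi$ of degree at most four, with values in $\mathbb R$ or $\mathbb R^4$, let $\|\varphi\|^2=\int_0^\infty e^{-\tau}|\varphi|^2d\tau$. Equivalence of norms in finite dimension gives an absolute constant $k\ge1$ such that

$$
\sup_{\tau\ge0}e^{-\tau/4}\big(|\varphi|+|\varphi'|+|\varphi''|\big)\le k\|\varphi\|,\qquad
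\|\varphi\|^2\le k^2\int_0^1e^{-\tau}|\varphi|^2d\tau . \tag{19}
$$

The lemma is immediate if $\theta\equiv0$. By homogeneity we may thus assume $\|\theta\|=1$, so that $|L\zeta(t)|\le k$. The integral in (17) equals $\mathcal I/\lambda$, where

$$
\mathcal I=\int_0^\ell e^{-\tau}\big[(p^\top q+d\gamma+\psi)^2+2\varepsilon(\gamma^2-|q|^2)\big]d\tau .
$$

*Step 3: the case $\ell<1$.* The polynomial $\theta$ has degree at most two. Taylor's formula at $\ell\in[0,1]$ gives $|\theta(\ell)|^2+|\theta'(\ell)|^2+|\theta''(\ell)|^2\ge1/k_1$, with $k_1$ absolute. Hence $|L\zeta(t_0)|^2\ge\lambda^4/k_1$.

Since $\mathcal I\ge-2\varepsilon\ge-2$, the left side of (17) is at least $\lambda^{-2}/(ek_1)-2/\lambda$. This exceeds $4k^2$ for all $\lambda\le k_0$ if $k_0$ is small enough.

*Step 4: the case $\ell\ge1$.* Suppose first that $\|\psi\|\ge3kD$. Since $|p^\top q+d\gamma|\le\sqrt2D|\theta|$, the triangle inequality and (19) give

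$$
\mathcal I\ge(3-\sqrt2)^2D^2-2\varepsilon\ge D^2\ge\nu .
$$

Now suppose that $\|\psi\|<3kD$. We separate the time argument of the motion from that of the polynomials by setting

$$
G(\tau,\sigma)=e^{-\sigma}\Big[\big(p(\tau)^\top q(\sigma)+d(\tau)\gamma(\sigma)+\psi(\sigma)\big)^2+2\varepsilon\big(\gamma(\sigma)^2-|q(\sigma)|^2\big)-\nu|\theta(\sigma)|^2\Big].
$$

By (19), $|G|+|\partial_\sigma G|\le k_2D^2e^{-\sigma/2}$, with $k_2$ absolute.

Let $\Delta=\lambda\delta$, so that $\Delta\le k_0\nu/D^2\le1$. On each interval $I_j=[j\Delta,(j+1)\Delta]$ contained in $[0,\ell]$, inequality (18) gives $\int_{I_j}G(\tau,j\Delta)\,d\tau\ge0$. Consequently,

$$
\int_{I_j}G(\tau,\tau)\,d\tau\ge-k_2D^2\Delta^2e^{-j\Delta/2}.
$$

The remaining part of $[0,\ell]$ contributes at least $-k_2D^2\Delta$. Since $\sum_{j\ge0}\Delta e^{-j\Delta/2}\le3$,

$$
\mathcal I\ \ge\ \nu\int_0^\ell e^{-\tau}|\theta|^2d\tau-4k_2D^2\Delta\ \ge\ \nu\big(k^{-2}-4k_2k_0\big).
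$$

For small $k_0$, both cases give $\mathcal I\ge\nu/(2k^2)$. As $\lambda\le k_0\nu$, we get $\mathcal I/\lambda\ge1/(2k^2k_0)\ge4k^2$, after decreasing $k_0$ once more. Every restriction on $k_0$ was absolute. ∎

### A.2 Proof of Lemma 6

Take $\eta_0\le1$. Let $P$ denote a polynomial in $t-s$ whose coefficients are nonnegative constants of type $C$. It may change from line to line.

The matrices $\mathcal A$ and $\mathcal A_0$ are block upper triangular. Their diagonal blocks are skew-symmetric and their other blocks are bounded. Solving block by block shows that their transition matrices from $t$ to $s\le t$ have norm at most $P$.

Fix $\bar\zeta\in\mathbb R^{15}$. Let $\zeta$ and $\zeta^0$ solve $\dot\zeta=\mathcal A\zeta$ and $\dot\zeta^0=\mathcal A_0\zeta^0$, both with value $\bar\zeta$ at time $t$. The vector $L\zeta^0$ obeys a closed subsystem, so $|L\zeta^0(s)|\le P|L\bar\zeta|$. Also $|(\mathcal A-\mathcal A_0)\zeta^0|\le C\eta_0|L\zeta^0|$. Variation of constants gives

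$$
|\zeta(s)-\zeta^0(s)|\le\eta_0P|L\bar\zeta| .
$$

The clock components of the two solutions coincide. Thus $\mathcal C\zeta-\mathcal C_0\zeta^0=(\zeta-\zeta^0)_{\xi_1}+\eta_\rho\zeta^0_c$, and

$$
|\mathcal C\zeta-\mathcal C_0\zeta^0|\le\eta_0P|L\bar\zeta|,\qquad
|\zeta^\top J\zeta-\zeta^{0\top}J\zeta^0|\le\eta_0P|L\bar\zeta|^2 .
$$

Apply $|y+y'|^2\ge\frac12|y|^2-|y'|^2$ to the two squares in (14). The function $e^{-\lambda(t-s)}P$ is bounded and integrable over $s\le t$. Therefore (14) is at least half the left side of (17), evaluated at $\zeta^0$, minus $C\eta_0|L\bar\zeta|^2$. By Lemma 5,

$$
\bar\zeta^\top M(t)\bar\zeta\ge(2-C\eta_0)|L\bar\zeta|^2 .
$$

For $\eta_0\le1/C$ this gives $M\succeq L^\top L$, and hence $M\succ0$.

If $\bar\zeta_c=\bar\zeta_f=0$, then $\zeta_c\equiv0$ and $|\mathcal C\zeta|\le|\zeta|\le P|\bar\zeta|$. The upper bound now follows from (14). ∎

### A.3 Proof of Theorem 3

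Let $g_\perp=|m\times g|/|m|>0$, and let $C_1$ be the constant in (11). We choose $T$, then $K$, then $\bar b$. First fix $T$ such that

$$
e^{-\lambda T/4}\le\frac14,\qquad \frac{16C_1}{g_\perp T}\le\frac1{16}. \tag{20}
$$

*Choice of $K$.* There is $K>0$ such that, for every $B$-Lipschitz unit-vector function $n$ on $[0,T]$, the function $\vartheta(t)=\int_0^tn\,ds$ satisfies

$$
|g\times\vartheta(T)|^2+K\int_0^T|m\times\vartheta|^2dt\ge(g_\perp T/2)^2 . \tag{21}
$$

Otherwise, let $K\to\infty$ along a sequence of counterexamples. The Arzelà–Ascoli theorem gives a limit $n$ with $m\times\vartheta\equiv0$ and $|g\times\vartheta(T)|\le g_\perp T/2$. By continuity, $n$ is then constant and equal to $\pm m/|m|$. This gives $|g\times\vartheta(T)|=g_\perp T$, a contradiction.

*State error.* Require $2\bar b\le\eta_0$ and $\bar bT\le1$. On $[t_j,t_{j+1})$ the observer sees the gyroscope error $\tilde b_j=b-\hat b_j$, and $|\tilde b_j|\le2\bar b$. Theorem 1 therefore applies at all times.

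Put $W_j=\sqrt{V(t_j)}$ and $G_j=\sup_{[t_j,t_{j+1}]}|\tilde z|$. By (11),

$$
G_j\le W_j+C_1|\tilde b_j|,\qquad W_{j+1}\le\tfrac14W_j+C_1|\tilde b_j| . \tag{22}
$$

Applying (11) from $t_0$ also gives $G_j\le3C_1\bar b$ for all large $j$.

*Bias error.* Let $y=R^\top y_0$, with $y_0$ constant. Then $\frac d{dt}(Qy)=-Q[y]_\times\tilde b_j$, so

$$
Y_y=H_y\tilde b_j . \tag{23}
$$

The matrix $U=R(t_j)QR^\top$ satisfies $U(t_j)=I$ and $|\dot U|\le2\bar b$. Moreover, $R(t_j)H_y\beta=\int_{t_j}^tU(y_0\times R\beta)\,ds$. For $|\beta|=1$, it follows that

$$
\Big|R(t_j)H_y\beta-y_0\times\int_{t_j}^tR\beta\,ds\Big|\le2\bar bT^2|y_0| .
$$

We also have $|H_{\hat g^{\mathcal B}}-H_{g^{\mathcal B}}|\le TG_j$.

Consider the linear map associated with (13),

$$
\mathcal H\beta=\big(H_{\hat g^{\mathcal B}}(t_{j+1})\beta,\ \sqrt K\,H_{m_y}(\cdot)\beta\big)\in\mathbb R^3\times L^2 .
$$

Apply (21) to $n=R\beta$, and the preceding estimates to $y_0=g$ and $y_0=m$. If $\bar b$ is small enough in terms of $T,K,C_1,g,m$, then $\|\mathcal H\beta\|\ge g_\perp T|\beta|/4$ whenever $G_j\le3C_1\bar b$.

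By (23), the residual of (13) at $\beta=\tilde b_j$ has zero magnetometer part. Its gravity part has norm at most $2\bar bTG_j+2G_j\le4G_j$. Up to sign, $\mathcal H(\beta_j-\tilde b_j)$ is the orthogonal projection of this residual onto the range of $\mathcal H$. Projection onto the ball does not increase the distance to $b$. Hence, for all large $j$,

$$
|\tilde b_{j+1}|\le|\beta_j-\tilde b_j|\le\frac{16\,G_j}{g_\perp T}. \tag{24}
$$

*Contraction.* Put $Z_j=W_j+4C_1|\tilde b_j|$. For large $j$, (20), (22) and (24) give

$$
Z_{j+1}\le\tfrac12W_j+\tfrac54C_1|\tilde b_j|\le\tfrac12Z_j .
$$

Thus $\tilde b_j$ and $G_j\le Z_j$ decay exponentially. By (12), so does the attitude error. ∎

### A.4 Proof of Theorem 7

*Sufficiency.* Theorem 1 gives (O2). In the situation of (O1), the augmented state and the attitude of the guessed motion solve (5) and (7) with all innovations zero. Uniqueness of solutions gives (O1).

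*Necessity.* We use the standard argument that a robust observer implies incremental detectability (Sontag and Wang, 1997).

For constants $q\in\mathbb R^3$ and $\gamma\in\mathbb R$, replace $(p,c)$ by $(p+q,c-\gamma)$. This gives another motion with the same IMU and magnetometer outputs. Its exact pseudo-range equals that of the true motion with the error

$$
\eta_\rho=|p+q|-d-\gamma .
$$

Start the observer on this second motion and supply its outputs. By (O1), $\mathcal E\equiv|(q,\gamma)|$. By (O2), on any interval $I$ of length $T$ on which $|\eta_\rho|\le\eta_0$,

$$
|(q,\gamma)|\le\Lambda(|(q,\gamma)|,T)+\Gamma\sup_I|\eta_\rho| . \tag{25}
$$

We first show that $d$ is bounded. Otherwise, take $s_j$ with $d(s_j)\to\infty$, and fix $T$ with $\Lambda(\sqrt2,T)<1$. Choose $q=p(s_j)/d(s_j)$ and $\gamma=1$. Since the speed is bounded,

$$
\eta_\rho=\int_0^1\Big(\frac{q^\top(p+\sigma q)}{|p+\sigma q|}-1\Big)d\sigma
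$$

tends to zero uniformly on $[s_j,s_j+T]$. This contradicts (25). Hence $0<d_0\le d\le d_1$ for some constants $d_0,d_1$.

Suppose that (PE) fails. Taking $\delta=j$ and $\mu=j^{-2}$, we find intervals $I_j$ of length $j$ and parameters $(n_j,\kappa_j,h_j)$ such that

$$
\int_{I_j}(n_j^\top p-\kappa_jd-h_j)^2ds<1/j .
$$

The functions being squared are $2B$-Lipschitz, so their supremum norms on $I_j$ tend to zero. In particular, $h_j$ is bounded. After changing signs and passing to a subsequence, the parameters converge to $(n,\kappa,h)$ with $|n|=1$ and $0\le\kappa\le1$. Then $\psi=n^\top p-\kappa d-h$ satisfies $\sup_{I_j}|\psi|\to0$.

Take $q=\ell n$, and put $\bar\eta(\ell,\gamma)=\limsup_j\sup_{I_j}|\eta_\rho|$. Since the lengths of the $I_j$ tend to infinity, (25) implies

$$
\bar\eta(\ell,\gamma)\ge\min\{\eta_0,\ |\ell|/\Gamma\}\qquad\text{for all }\ell,\gamma . \tag{26}
$$

We contradict (26) in three cases. The first two use the identity

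$$
|p+\ell n|^2=(d+\ell\kappa)^2+2\ell h+\ell^2(1-\kappa^2)+2\ell\psi . \tag{27}
$$

*(a) $h=0$.* Take $\ell>0$ and $\gamma=\ell\kappa$. By (27), $\bar\eta\le\ell^2/d_0$. This contradicts (26) for small $\ell$.

*(b) $h\ne0$ and $\kappa<1$.* Take $\ell=-2h/(1-\kappa^2)$ and $\gamma=\ell\kappa$. If $h<0$, then $d+\ell\kappa\ge d_0$. If $h>0$, the inequality $(1-\kappa)d\ge h+\psi$ gives $d+\ell\kappa\ge h/(1+\kappa)-o(1)$ on $I_j$. In either case $d+\ell\kappa>0$ on $I_j$ for large $j$. Then (27) gives $\bar\eta=0$, although $\ell\ne0$.

*(c) $\kappa=1$.* Take $\ell\ge2d_1$ and $\gamma=\ell+h$. Then

$$
\eta_\rho-\psi=|p+\ell n|-\ell-n^\top p=\frac{d^2-(n^\top p)^2}{|p+\ell n|+\ell+n^\top p}\in[0,\ d_1^2/\ell].
$$

Thus $\bar\eta\le d_1^2/\ell$, which contradicts (26) for large $\ell$. ∎

### A.5 Proof of Proposition 8

*i)* The transition matrix and its inverse are uniformly bounded over intervals of length at most $\delta'$. Consider (14) with $\varepsilon=0$. Its first term gives a uniform positive lower bound on $M(t)$ for $t\le t_0+\delta'$. For later times, the integral over $[t-\delta',t]$ gives one by uniform observability. Inequality (10) gives $\dot V\le-\lambda V$, and (12) completes the proof. No bound on $p$ or $v$ was used.

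*ii)* Set all clock components to zero in the preceding proofs. The assumed bound on $d$ replaces Lemma 4, and (PE$_0$) still gives $\mu\le D^2$. Inequality (9) becomes $0\ge-|\tilde p^{\mathcal B}|^2$. Step 1 of Appendix A.1 uses only $\kappa=0$. In Appendix A.4, only cases (a) and (b) occur, with $\kappa=\gamma=0$. This proves the assertion about the three theorems.

Suppose that the pair is uniformly observable. By (15), the choice $q\equiv n$ and $\zeta_\xi=\chi-\operatorname{col}(h,0,0,0)$ defines a solution with $|\zeta|\ge1$ and output $n^\top p-h$. This gives (PE$_0$).

Conversely, assume (PE$_0$), fix gains satisfying (8), and put $t'=t+1/\lambda$. Now $J\preceq0$, so the last assertion of Lemma 5 gives

$$
\int_t^{t'}(\mathcal C_0\zeta)^2ds\ge4|L\zeta(t')|^2 .
$$

On $[t,t']$, the output differs by at most $C|L\zeta(t')|$ from the cubic whose value and first three derivatives at $t'$ form $\zeta_\xi(t')$. By equivalence of norms on cubics, $|\zeta_\xi(t')|^2$ is also at most a constant times the same integral. Since $|\zeta(t)|\le C|\zeta(t')|$, the pair is uniformly observable. ∎

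## References

Bancroft, S. (1985). An algebraic solution of the GPS equations. *IEEE Transactions on Aerospace and Electronic Systems*, 21.

Batista, P., Silvestre, C., and Oliveira, P. (2011). Single range aided navigation and source localization: Observability and filter design. *Systems & Control Letters*, 60.

Batista, P., Silvestre, C., and Oliveira, P. (2012). Globally exponentially stable cascade observers for attitude estimation. *Control Engineering Practice*, 20.

Batista, P., Silvestre, C., and Oliveira, P. (2014). Navigation and source localization based on single pseudo-ranges. *American Control Conference*.

Berkane, S. (2026a). Aided inertial navigation systems: A tutorial using modern Lie group methods. arXiv:2603.07143.

Berkane, S. (2026b). Uniform observability criteria for linear time-varying systems. arXiv:2610.34581.

Bhat, S. P. and Bernstein, D. S. (2000). A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems & Control Letters*, 39.

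Boutin, M. and Kemper, G. (2023). Global positioning: The uniqueness question and a new solution method. arXiv:2310.09261.

Boutin, M. and Kemper, G. (2026). Localization from pseudoranges: Quadrics and duality. arXiv:2605.28436.

Grip, H. F., Fossen, T. I., Johansen, T. A., and Saberi, A. (2012). A nonlinear observer for integration of GNSS and IMU measurements with gyro bias estimation. *American Control Conference*.

Hamel, T. and Samson, C. (2017). Position estimation from direction or range measurements. *Automatica*, 82. See also arXiv:1606.07735.

Hammouri, H. and de Leon Morales, J. (1990). Observer synthesis for state-affine systems. *IEEE Conference on Decision and Control*.

Hassibi, B., Sayed, A. H., and Kailath, T. (1999). *Indefinite-Quadratic Estimation and Control*. SIAM.

Rajamani, R. (1998). Observers for Lipschitz nonlinear systems. *IEEE Transactions on Automatic Control*, 43.

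Sifour, O., Berkane, S., and Tayebi, A. (2025). Cascaded tightly-coupled observer design for single-range-aided inertial navigation. arXiv:2512.06198.

Sontag, E. D. and Wang, Y. (1997). Output-to-state stability and detectability of nonlinear systems. *Systems & Control Letters*, 29.

Theodosis, D., Berkane, S., and Dimarogonas, D. V. (2021). State estimation for a class of linear systems with quadratic output. *IFAC-PapersOnLine*, 54.
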